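# The Shifting Technique Beyond M-Matrices for a Riccati Equation from Transport Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the double-shifted simple iteration of Chiang and Lin for the transport Riccati equation in the critical case. The iteration is known to converge linearly when the two shifts lie in a triangle on which an M-matrix structure is preserved. We determine the spectrum of the linearized iteration for all nonnegative shift sizes, and the exact set on which the solution is linearly stable. In the triangle the convergence factor always exceeds $1/2$, and the largest admissible single shift is faster than every double shift. Much better shifts lie outside it. If $\mu$ and $\sigma$ are the mean and the root mean square of the quadrature nodes, two shifts of equal size $\eta>0$ are stable exactly when $\eta<2/\sigma$. The choice $\eta=1/\sigma$ gives a factor of at most $1-\mu/\sigma$, which is $1-\sqrt3/2\approx0.134$ for quadratures exact for quadratics. With this shift the iteration converges from zero if the quadrature is exact through degree four. A cheaper variant converges monotonically from zero for every quadrature and every $0<\eta\le1/\sigma$, even when its coefficients change sign.

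## 1. Introduction

In the critical case $(\alpha,c)=(0,1)$, the nonsymmetric algebraic Riccati equation (NARE) of transport theory [14] has the form

$$XCX-XD-AX+B=0, \tag{1.1}$$

where

$$A=\Delta-eq^\top,\qquad B=ee^\top,\qquad C=qq^\top,\qquad D=\Delta-qe^\top .$$

The data are nodes $0<\omega_n<\dots<\omega_1<1$, with $n\ge2$, and weights $c_i>0$ with $\sum_i c_i=1$. We write

$$e=[1,\dots,1]^\top,\quad \omega=(\omega_i),\quad d_i=1/\omega_i,\quad \Delta=\operatorname{diag}(d_i),\quad p=(c_i/2),\quad q=\Delta p .$$

The solution of interest is the minimal nonnegative one, denoted by $X$. Our estimates involve the moments

$$\mu=\sum_i c_i\omega_i,\qquad \sigma=\Big(\sum_i c_i\omega_i^2\Big)^{1/2},\qquad \mu<\sigma<\omega_1 .$$

A quadrature rule on $[0,1]$ that is exact for quadratics has $\mu=1/2$ and $\sigma=1/\sqrt3$.

Most iterative methods for (1.1) belong to one of two families. The first contains Newton-type methods [3, 11, 15] and the doubling algorithm [13]. In the critical case, quadratic convergence can be recovered by shifting a zero eigenvalue of the underlying matrix [3, 10]. An explicit solution in terms of the eigenvalues is also available [17].

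The second family consists of fixed-point iterations costing $O(n^2)$ operations per step. It includes the simple iteration (SI) of Lu [16] and its block variants [2], which are sublinear in the critical case [12]. Predictor-corrector and extrapolated versions are studied in [7, 8]. For the closely related $H$-equation, a different and very effective acceleration by normalization is due to Bosma and de Rooij [4].

Chiang and Lin [6] moved the two zero eigenvalues to $\eta$ and $\xi=-\zeta$. They showed that the shifted coefficients form a nonsingular M-matrix on the triangle

$$\Omega=\{(\eta,\zeta):\ \eta>0,\ \zeta>0,\ \eta+\zeta\le d_1\},$$

and deduced that the shifted SI converges linearly there. The size of the convergence factor was not determined. Since $X$ is a fixed point of their iteration for all shifts, it is natural to ask how far the shifts can be taken, and whether the good ones lie in $\Omega$ at all.

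Let $\rho(\eta,\zeta)$ be the spectral radius of the linearized iteration at $X$. We prove the following.

1. The set of $\eta,\zeta\ge0$ with $\rho<1$ is described exactly by one rational function (Theorem 3.2).
2. On $\Omega$ we have $\rho(\eta,\zeta)>\rho(d_1,0)>1/2$ (Theorem 3.3).
3. For $\eta>0$, $\rho(\eta,\eta)<1$ if and only if $\eta<2/\sigma$. Moreover $\rho(1/\sigma,1/\sigma)\le1-\mu/\sigma$, with equality for $n=2$ (Theorem 3.4).
4. A variant with the same linearization converges monotonically from zero for all $0<\eta=\zeta\le1/\sigma$ (Theorem 4.3). The iteration of [6] itself converges from zero at $\eta=\zeta=\sqrt3$ if the quadrature is exact through degree four (Theorem 4.4).

Some ingredients are classical. The factorization in Lemma 2.2(a) is that of Chandrasekhar's $H$-function [5]. Our variant is a two-sided version of the structure-preserving single shift of [3], and the value $1/\sigma$ is familiar from diffusion synthetic acceleration [1]. To our knowledge, the four results above are new.

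The paper is organized as follows. Section 2 introduces the iterations and the rational functions used to analyze them. Section 3 determines the spectrum of the shifted SI, and Section 4 treats convergence from zero. Section 5 compares the theory with the experiments in [6], and Section 6 concludes.

## 2. Preliminaries

Inequalities between matrices are entrywise, $\circ$ is the Hadamard product, and $T=\big(1/(d_i+d_j)\big)$.

### 2.1. Definitions and Theorems

We need one known fact about the solution.

**Theorem 2.1** ([9, 10, 14]). *Equation (1.1) has a minimal nonnegative solution $X$, and $Xp=\omega$.*

Transposing (1.1) shows that $X$ is symmetric. With $h=Xq+e$, the equation reads $\Delta X+X\Delta=hh^\top$, that is, $X=T\circ(hh^\top)$. Define

$$g_j=p_jh_j>0,\qquad G(s)=\sum_{j=1}^n\frac{g_j}{d_j+s}.$$

**Lemma 2.2.** *The following properties hold.*

(a) *$G(d_i)=\omega_i/h_i$, $\ \sum_j g_j=1$, $\ G(0)=\sigma$, and*
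$$G(s)G(-s)=\sum_j\frac{c_j}{d_j^2-s^2}.$$

(b) *If $\operatorname{Re}s\ge0$, then $\mu\le|(1+\sigma s)G(s)|\le\sigma$. In particular,*
$$1+\frac{\omega_i}{\sigma}\le h_i\le\frac{\sigma+\omega_i}{\mu}. \tag{2.1}$$

*Proof.* The identity $Xp=\omega$ says that $h_iG(d_i)=\omega_i$. Hence

$$h_i=1+h_i\sum_j\frac{g_jd_j}{d_i+d_j}=1+h_i\sum_jg_j-h_id_iG(d_i)=h_i\sum_jg_j ,$$

so $\sum_jg_j=1$. Both sides of the product formula are even rational functions that vanish at infinity and have only simple poles, at $\pm d_j$. Their residues at $-d_j$ agree, because $g_jG(d_j)=c_j/(2d_j)$. The formula follows, and $s=0$ gives $G(0)=\sigma$.

The function $f(s)=(1+\sigma s)G(s)$ has no zeros or poles in $\operatorname{Re}s\ge0$ and tends to $\sigma$ at infinity. On the imaginary axis,

$$|f(\mathrm iy)|^2=(1+\sigma^2y^2)\sum_j\frac{c_j\omega_j^2}{1+\omega_j^2y^2}.$$

This is at most $\sigma^2$ by concavity of $v\mapsto v/(1+vy^2)$. It is at least $\mu^2$ by the Cauchy–Schwarz inequality, since $1+\sigma^2y^2=\sum_jc_j(1+\omega_j^2y^2)$. The maximum principle for $f$ and $1/f$ proves (b), and $s=d_i$ gives (2.1). ∎

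### 2.2. SI Algorithm

For $\eta,\zeta\ge0$, put $q_\eta=q-\eta p$ and $q_\zeta=q-\zeta p$. The shifted SI of [6, Section 4] is $Z_{k+1}=F(Z_k)$, $Z_0=0$, where

$$F(Z)=T\circ\Big[(Zq+e)(Z^\top q+e)^\top+\eta(\omega-Zp)(Z^\top q+e)^\top+\zeta(Zq+e)(\omega-Z^\top p)^\top\Big]. \tag{2.2}$$

With $m=e+\eta\omega+Zq_\eta$ and $m'=e+\zeta\omega+Z^\top q_\zeta$, this becomes

$$F(Z)=T\circ\Big[m\,m'^\top-\eta\zeta(\omega-Zp)(\omega-Z^\top p)^\top\Big]. \tag{2.3}$$

Dropping the last term gives the *product-shifted SI*,

$$\widetilde Z_{k+1}=\widetilde F(\widetilde Z_k),\qquad \widetilde Z_0=0,\qquad \widetilde F(Z)=T\circ(m\,m'^\top). \tag{2.4}$$

For $\eta=\zeta$, it can be run with one matrix-vector product per step:

$$m_0=e+\eta\omega,\qquad m_{k+1}=m_0+m_k\circ T(q_\eta\circ m_k),\qquad \widetilde Z_{k+1}=T\circ(m_km_k^\top).$$

By Theorem 2.1, both maps fix $X$, and they have the same derivative there:

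$$L(E)=T\circ\big(Eq_\eta h^\top+hq_\zeta^\top E\big). \tag{2.5}$$

We call $\rho(\eta,\zeta)=\rho(L)$ the *convergence factor*, and we call the shifts *stable* if it is less than one. In that case both iterations converge locally to $X$, with root-convergence factor at most $\rho(L)$, by Ostrowski's theorem [18, Section 10.1].

### 2.3. Spectrum Analysis

The function $G$ decreases between its poles, so it has simple zeros $-\lambda_k$ with $d_{k-1}<\lambda_k<d_k$, for $k=2,\dots,n$. By Lemma 2.2(a), these $\lambda_k$ are the positive roots of $\sum_jc_j/(d_j^2-s^2)$, and so they are computable from the data. Since $G'(-\lambda_k)<0$ and $sG(s)\to1$ at infinity,

$$P(s):=\frac1{G(s)}=\frac{\prod_{j=1}^n(d_j+s)}{\prod_{k=2}^n(\lambda_k+s)}=a+s-\sum_{k=2}^n\frac{r_k}{\lambda_k+s},\qquad r_k>0, \tag{2.6}$$

for some real $a$. Put

$$S(s)=P(s)+P(-s)=2a-2\sum_k\frac{r_k\lambda_k}{\lambda_k^2-s^2}.$$

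**Lemma 2.3.** *The following properties hold.*

(a) *On $[0,\lambda_2)$, $S$ decreases strictly from $2/\sigma$ to $-\infty$. On the same interval, $P(u)\ge1/\sigma+u$ and $P(u)-P(-u)\ge2u$.*

(b) *If $|\operatorname{Re}s|<\lambda_2$, then $\operatorname{Re}S(s)\ge S(\operatorname{Re}s)$.*

(c) *Let $u,\eta\ge0$ and $\eta+u<2P(u)$. If $\operatorname{Re}s\ge u$ and $\eta+s\ne0$, then $\operatorname{Re}\big[P(s)/(\eta+s)\big]>1/2$.*

*Proof.* Part (a) follows from the formula for $S$, from $P(0)=1/\sigma$, and from $P'\ge1$ on $(-\lambda_2,\infty)$. Part (b) follows from (2.6), since $\operatorname{Re}(1/z)\le1/\operatorname{Re}z$ when $\operatorname{Re}z>0$.

For (c), write $s=u+z$. By conjugation we may assume $\operatorname{Im}z\ge0$. Then

$$P(s)-\frac{\eta+s}{2}=\Big(P(u)-\frac{\eta+u}2\Big)+\frac z2+\sum_k\frac{r_k}{\lambda_k+u}\cdot\frac{z}{\lambda_k+u+z}.$$

Every term on the right lies in the closed first quadrant, and so does $\eta+s$. After division by $\eta+s$, every term therefore has nonnegative real part. The real part is positive for the first term if $z=0$, and for the second term if $z\ne0$. ∎

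## 3. Properties of the Shifted SI

In this section we reduce the eigenvalue problem for $L$ to two scalar equations. We then derive the stability region and the convergence factors from them.

### 3.1. Arbitrary Shifts

**Theorem 3.1.** *Let $\eta,\zeta\ge0$. A number $\lambda=1-\psi\neq0$ is an eigenvalue of $L$ if and only if there is an $s\in\mathbb C\setminus\{\pm\lambda_2,\dots,\pm\lambda_n\}$ such that*

$$\eta+s=\psi P(s),\qquad \zeta-s=\psi P(-s). \tag{3.1}$$

*Proof.* The equation $L(E)=\lambda E$ is the Sylvester equation

$$(\Delta-\lambda^{-1}hq_\zeta^\top)E+E(\Delta-\lambda^{-1}q_\eta h^\top)=0 .$$

It has a nonzero solution if and only if, for some $s$, both $\Delta+sI-\lambda^{-1}q_\eta h^\top$ and $\Delta-sI-\lambda^{-1}hq_\zeta^\top$ are singular. Since $\sum_jg_j=1$,

$$h^\top(\Delta+sI)^{-1}q_\eta=\sum_j\frac{g_j(d_j-\eta)}{d_j+s}=1-(\eta+s)G(s). \tag{3.2}$$

Write $P=\chi/N$, with the numerator and denominator shown in (2.6). The two determinants are then

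$$\lambda^{-1}\big[(\eta+s)N(s)-\psi\chi(s)\big]\qquad\text{and}\qquad\lambda^{-1}\big[(\zeta-s)N(-s)-\psi\chi(-s)\big].$$

Suppose that both vanish at $s=-\lambda_k$. The first gives $\psi=0$, and the second then gives $(\zeta+\lambda_k)N(\lambda_k)=0$, which is false. The point $s=\lambda_k$ is excluded in the same way. Division by $N(\pm s)$ yields (3.1). ∎

Adding the two equations in (3.1), we obtain

$$\eta+\zeta=\psi S(s). \tag{3.3}$$

The next theorem shows that stability, which concerns all complex solutions of (3.1), is decided by real values of $P$.

**Theorem 3.2.** *Let $\eta,\zeta\ge0$. Then $\rho(\eta,\zeta)<1$ if and only if there is a $u\in[0,\lambda_2)$ such that*

$$0<\eta+\zeta<2S(u),\qquad \max\{\eta,\zeta\}<2P(u)-u. \tag{3.4}$$

*In particular, every pair in $[0,2/\sigma)^2$ other than $(0,0)$ is stable, and no pair with $\eta+\zeta\ge4/\sigma$ is stable.*

*Proof.* Put $\tau=\eta+\zeta$. If $\tau=0$, then $(s,\psi)=(0,0)$ solves (3.1), so $1$ is an eigenvalue. Assume from now on that $\tau>0$. By (3.3), every solution has $\psi\ne0$. Note that $|1-\psi|<1$ is equivalent to $\operatorname{Re}(1/\psi)>1/2$.

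Suppose that (3.4) holds, and let $(s,\psi)$ solve (3.1). If $|\operatorname{Re}s|\le u$, Lemma 2.3(a) and (b) give

$$\operatorname{Re}\frac1\psi=\frac{\operatorname{Re}S(s)}{\tau}\ge\frac{S(u)}\tau>\frac12 .$$

If $\operatorname{Re}s\ge u$, then $\eta+s=\psi P(s)\neq0$, and Lemma 2.3(c) applies to $1/\psi=P(s)/(\eta+s)$. If $\operatorname{Re}s\le-u$, it applies to $1/\psi=P(-s)/(\zeta-s)$. Hence $\rho<1$.

Conversely, let $\rho<1$, and let $u_*\in(0,\lambda_2)$ be the zero of $S$. The function

$$s\mapsto\tau\,\frac{P(s)-P(-s)}{S(s)}-2s$$

is continuous on $(-u_*,u_*)$ and tends to $\pm\infty$ as $s\to\pm u_*$. It therefore takes the value $\eta-\zeta$ at some point $s$. With $\psi=\tau/S(s)>0$, the pair $(s,\psi)$ solves (3.1), and $\rho<1$ forces $\psi<2$.

Interchanging $\eta$ and $\zeta$ if necessary, we may assume $s=u\ge0$. Then $\tau<2S(u)$ and $\eta=\psi P(u)-u<2P(u)-u$. It remains to bound $\zeta=\psi P(-u)+u$. If $P(-u)>0$, Lemma 2.3(a) gives $\zeta<2P(-u)+u\le2P(u)-3u$. Otherwise $\zeta\le u<2P(u)-u$. Thus (3.4) holds.

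The last two assertions follow by taking $u=0$ and by using $S\le2/\sigma$, respectively. ∎

### 3.2. Small Shifts

When $\eta,\zeta\le d_1$, the operator $L$ is entrywise nonnegative, and its Perron vector can be written down.

**Theorem 3.3.** *Let $0\le\eta,\zeta\le d_1$ and $\tau=\eta+\zeta>0$. Then*

$$1-\frac{\tau\omega_1}{h_1}\le\rho(\eta,\zeta)\le1-\frac{\tau\sigma}{2}.$$

*The upper bound is attained when $\eta=\zeta$. For fixed $\tau$, the factor decreases strictly as $|\eta-\zeta|$ increases. Consequently, for all $(\eta,\zeta)\in\Omega$,*

$$\rho(\eta,\zeta)>\rho(d_1,0)\ge\frac{\omega_1}{\omega_1+\sigma}>\frac12 .$$

*Proof.* First let $\eta,\zeta<d_1$. By (3.2), on $(-d_1,d_1)$ the function $(\eta+s)G(s)$ increases strictly and $(\zeta-s)G(-s)$ decreases strictly. They vanish at $-\eta$ and $\zeta$, respectively. So they take a common value $\psi>0$ at exactly one point $s\in(-\eta,\zeta)$. Consider the positive matrix

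$$E_{ij}=\frac{h_ih_j}{(d_i-s)(d_j+s)}. \tag{3.5}$$

Using (3.2) again, we find

$$L(E)_{ij}=\frac{(1-\psi)h_ih_j}{d_i+d_j}\Big(\frac1{d_i-s}+\frac1{d_j+s}\Big)=(1-\psi)E_{ij}.$$

Since $L$ is nonnegative, $\rho=1-\psi=1-\tau/S(s)$. The two bounds follow from $d_1h_1=S(d_1)<S(s)\le2/\sigma$.

If $\eta=\zeta$, then $s=0$. Increasing $\eta$ with $\tau$ fixed raises the first function and lowers the second, so $s$ decreases strictly. Thus $|s|$ increases with $|\eta-\zeta|$, and $\rho$ decreases strictly. These conclusions extend to the closed square by continuity.

For $(\eta,\zeta)\in\Omega$ we now have $\rho(\eta,\zeta)>\rho(\tau,0)\ge\rho(d_1,0)$, where the last step uses that the entries of $L$ are nonincreasing in $\eta$. Finally, $\rho(d_1,0)\ge1-1/h_1\ge\omega_1/(\omega_1+\sigma)$ by (2.1). ∎

Within $\Omega$, then, dividing a given total shift between the two eigenvalues always slows the iteration. The benefit of the second shift appears outside $\Omega$.

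### 3.3. Balanced Shifts

**Theorem 3.4.** *Let $\eta=\zeta>0$. Then the spectrum of $L$ is real and contains $1-\eta\sigma$, and*

$$|1-\eta\sigma|\le\rho(\eta,\eta)\le\max\Big\{\eta\sigma-1,\ 1-\mu\min\{\eta,1/\sigma\}\Big\}. \tag{3.6}$$

*In particular, $\rho(\eta,\eta)<1$ if and only if $\eta<2/\sigma$. Also*

$$\rho(1/\sigma,1/\sigma)\le1-\mu/\sigma,$$

*with equality whenever $n=2$.*

*Proof.* The matrix (3.5) with $s=0$ is an eigenvector for $1-\eta\sigma$. Let $(s,\psi)$ solve (3.1). If $s=0$, then $\psi=\eta\sigma$. If $s\ne0$, subtracting and adding the two equations gives

$$\frac1\psi=1+\sum_k\frac{r_k}{\lambda_k^2-s^2},\qquad \frac\eta\psi=a-\sum_k\frac{r_k\lambda_k}{\lambda_k^2-s^2}.$$

Eliminating $\psi$, we get

$$\sum_k\frac{r_k(\eta+\lambda_k)}{\lambda_k^2-s^2}=a-\eta .$$

The imaginary part of the left side is a positive multiple of $\operatorname{Im}(s^2)$. Hence $s^2$ is real, and so is $\psi$.

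Since $(-s,\psi)$ is also a solution, we may assume $\operatorname{Re}s\ge0$. Then $\psi=\sum_jg_j(\eta+s)/(d_j+s)$ has positive real part, so $\psi>0$. The quotient $|\eta+s|/|1+\sigma s|$ lies between $\eta$ and $1/\sigma$. Lemma 2.2(b) now gives

$$\mu\min\{\eta,1/\sigma\}\le\psi\le\max\{\eta\sigma,1\},$$

which proves (3.6).

Finally, let $n=2$ and $\eta=1/\sigma$. From $P(0)=1/\sigma$ we have $\eta\lambda_2=d_1d_2$. At $s=\pm\mathrm i\sqrt{d_1d_2}$,

$$\frac{\eta+s}{P(s)}=\frac{\eta+\lambda_2}{d_1+d_2}=\frac{\omega_1\omega_2+\sigma^2}{\sigma(\omega_1+\omega_2)}=\frac\mu\sigma .$$

The last equality is the identity $\sum_ic_i(\omega_i-\omega_1)(\omega_i-\omega_2)=0$. So $1-\mu/\sigma$ is an eigenvalue. ∎

For a quadrature exact for quadratics, the balanced shifts are therefore stable exactly on $0<\eta<2\sqrt3$, whereas $\Omega$ stops at $\eta=d_1/2$. At $\eta=\sqrt3$ the factor is at most $1-\sqrt3/2$ for every $n$.

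**Remark 3.5.** Lemma 2.2(a) gives

$$|(\eta+\mathrm iy)G(\mathrm iy)|^2=(\eta^2+y^2)\sum_j\frac{c_j\omega_j^2}{1+\omega_j^2y^2}.$$

For $\eta=\sqrt3$, with the sum replaced by an integral over $[0,1]$, one minus this expression is the error symbol of diffusion synthetic acceleration [1]. The balanced shift can thus be viewed as a counterpart of that method for the Riccati equation.

## 4. Convergence of the Shifted SI from Zero

We now turn from local to global behavior. The usual order argument extends from the triangle to the square.

**Proposition 4.1.** *If $0\le\eta,\zeta\le d_1$, then the iterates of (2.2) satisfy $0\le Z_k\le X$ and converge to $X$.*

*Proof.* Let $F_0$ be the unshifted map. Its iterates $Z^0_k$ from zero increase and are bounded by $X$, so they converge to $X$ by minimality.

Let $0\le Z\le X$ and $E=X-Z$. Then $\omega-Zp=Ep\ge0$ and $\omega-Z^\top p=E^\top p\ge0$, so (2.2) gives $F(Z)\ge F_0(Z)$. Since $q_\eta,q_\zeta\ge0$, we have $0\le m=h-Eq_\eta\le h$, and likewise $0\le m'\le h$. Hence (2.3) gives $F(Z)\le X$. By induction, $Z_k^0\le Z_k\le X$. ∎

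This argument fails at $\eta=1/\sigma$. Indeed $d_1<1/\sigma<d_n$, so $q_\eta$ has entries of both signs. Our replacement rests on the fact that the loss of positivity has rank one.

For the rest of this section let $\eta=\zeta>0$, so that all iterates are symmetric. Define

$$\Phi_{ij}=\frac{g_j(d_j-\eta)}{d_i+d_j},\qquad \ell_j=g_j(1-\eta\omega_j),\qquad b_i=\frac{\eta\omega_i}{1+\eta\omega_i},\qquad \varphi=\Phi e .$$

By (3.2) and Lemma 2.2(a),

$$\varphi_i=1-\frac{1+\eta\omega_i}{h_i},\qquad \ell^\top e=1-\eta\sigma .$$

**Lemma 4.2.** *We have $\Phi=b\ell^\top+\Phi_+$ with $\Phi_+\ge0$. For all vectors $v$ and $w$,*

$$\ell^\top(v\circ\Phi w+w\circ\Phi v)=(\ell^\top v)(\ell^\top w). \tag{4.1}$$

*Proof.* Direct computation gives

$$\Phi_{ij}-b_i\ell_j=\frac{g_jd_i(d_j-\eta)^2}{d_j(d_i+\eta)(d_i+d_j)}\ge0 .$$

Also $\ell_i\Phi_{ij}=\ell_i\ell_jd_j/(d_i+d_j)$, so $\ell_i\Phi_{ij}+\ell_j\Phi_{ji}=\ell_i\ell_j$. This is (4.1). ∎

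For an iterate $Z$ of either method, let $R_{ij}=1-Z_{ij}/X_{ij}$ be its relative error. Define vectors $x$ and $y$ by

$$x_i=\frac{((X-Z)q_\eta)_i}{h_i}=\sum_j\Phi_{ij}R_{ij},\qquad y_i=\frac{\eta((X-Z)p)_i}{h_i}=\eta\sum_j\frac{g_jR_{ij}}{d_i+d_j}. \tag{4.2}$$

Put $\kappa=1$ for the iteration (2.2) and $\kappa=0$ for (2.4), and mark the next iterate by a superscript $+$. Since $m=h\circ(e-x)$, formula (2.3) and Lemma 4.2 give

$$R^+_{ij}=x_i+x_j-x_ix_j+\kappa\,y_iy_j, \tag{4.3}$$

$$x^+=\varphi\circ x+(e-x)\circ\Phi x+\kappa\,y\circ\Phi y, \tag{4.4}$$

$$\ell^\top x^+=(1-\eta\sigma)\,\ell^\top x-\tfrac12(\ell^\top x)^2+\tfrac\kappa2(\ell^\top y)^2. \tag{4.5}$$

The initial values are $x^{(0)}=\varphi$ and $y^{(0)}_i=\eta\omega_i/h_i$. By (4.1), $\ell^\top x^{(0)}=\frac12(1-\eta\sigma)^2$.

For $\kappa=0$, equation (4.5) is a closed scalar recursion. This controls the one direction in which $\Phi$ is not nonnegative.

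**Theorem 4.3.** *Let $0<\eta=\zeta\le1/\sigma$. For arbitrary nodes and weights, the product-shifted SI satisfies*

$$0=\widetilde Z_0\le\widetilde Z_1\le\dots\le X,\qquad \limsup_{k\to\infty}\|X-\widetilde Z_k\|^{1/k}\le\rho(\eta,\eta)\le1-\eta\mu .$$

*For $\eta=1/\sigma$ we also have, for all $k\ge0$,*

$$0\le X-\widetilde Z_k\le(2-2\mu/\sigma)^k\,X. \tag{4.6}$$

*If the quadrature is exact for quadratics, the constant in (4.6) is $2-\sqrt3$.*

*Proof.* Consider the cone

$$\mathcal C=\{v:\ v\ge0,\ \ell^\top v\ge0\},$$

and write $v\preceq w$ if $w-v\in\mathcal C$. By Lemma 4.2, $\Phi v\ge0$ for all $v\in\mathcal C$, and

$$v,w\in\mathcal C\quad\Longrightarrow\quad v\circ\Phi w+w\circ\Phi v\in\mathcal C. \tag{4.7}$$

In terms of $u=e-x$, equation (4.4) reads $u^+=\Psi(u)$, where

$$\Psi(u)=e-\varphi+u\circ\Phi u .$$

If $0\preceq u\preceq u'$, then (4.7) with $v=u'-u$ and $w=(u+u')/2$ shows that $\Psi(u)\preceq\Psi(u')$.

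Next, $\Psi(e)=e$, and $e\in\mathcal C$ because $\eta\sigma\le1$. The vector $u^{(0)}=\Psi(0)=e-\varphi$ is positive, and

$$\ell^\top u^{(0)}=\tfrac12(1-\eta^2\sigma^2)\ge0 .$$

It follows by induction that

$$0\preceq u^{(0)}\preceq u^{(1)}\preceq\dots\preceq e .$$

Since $\widetilde Z_{k+1}=X\circ\big(u^{(k)}u^{(k)\top}\big)$, the iterates increase and are bounded by $X$.

To identify the limit, let $Wv=\varphi\circ v+\Phi v$. By (4.7) with $w=e$, the matrix $W$ preserves $\mathcal C$. Since $x^{(k)}\in\mathcal C$, we also have

$$x^{(k+1)}=Wx^{(k)}-x^{(k)}\circ\Phi x^{(k)}\preceq Wx^{(k)} .$$

Therefore $0\le x^{(k)}\le W^kx^{(0)}$.

Define linear maps $\mathcal Av=X\circ(ve^\top+ev^\top)$ and $(\mathcal BE)_i=(Eq_\eta)_i/h_i$. Then $W=\mathcal{BA}$, while $L=\mathcal{AB}$ on symmetric matrices. So $\rho(W)\le\rho(L)\le1-\eta\mu$ by Theorem 3.4. By (4.3),

$$0\le X-\widetilde Z_{k+1}\le2\|x^{(k)}\|_\infty X, \tag{4.8}$$

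and the convergence statement follows.

Finally, let $\eta=1/\sigma$ and $\theta=1-\mu/\sigma$. By (2.1), $0\le\varphi\le\theta e$. Since $\ell^\top e=0$, we have $\Phi_+e=\varphi$. By (4.5), $\ell^\top x^{(k)}=0$ for all $k$. Thus

$$0\le x^{(k+1)}\le\varphi\circ x^{(k)}+\Phi_+x^{(k)}\le2\theta\|x^{(k)}\|_\infty e .$$

Together with $\|x^{(0)}\|_\infty\le\theta$ and (4.8), this proves (4.6). ∎

The range of monotonicity cannot be much larger. If $\eta>1/\mu$, then $p^\top m_0=(1+\eta\mu)/2>1=p^\top h$. So some diagonal entry of $\widetilde Z_1$ exceeds the corresponding entry of $X$. For quadratures exact for quadratics, the iterates increase to $X$ when $\eta\le\sqrt3$ and fail to do so when $\eta>2$.

For the iteration of [6], the term $y\circ\Phi y$ in (4.4) need not lie in $\mathcal C$. It can still be controlled for the usual quadratures, including the composite four-point Gauss–Legendre rule used in [6].

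**Theorem 4.4.** *Suppose that the quadrature is exact on $[0,1]$ for polynomials of degree at most four, and let $\eta=\zeta=\sqrt3$. Then the iterates of (2.2) converge from $Z_0=0$ to $X$, and*

$$\limsup_{k\to\infty}\|X-Z_k\|^{1/k}\le1-\sqrt3/2 .$$

*Proof.* Here $\eta=1/\sigma$, so $\Phi_+e=\varphi$. From (2.1) and $\omega_i<1$ we obtain

$$0\le\varphi_i\le0.134,\qquad \eta\omega_i/h_i\le b_i\le0.634 .$$

By (2.1) and the Cauchy–Schwarz inequality,

$$\|\ell\|_1\le\frac1{\sqrt3}\sum_jc_j|1-3\omega_j^2|\le\frac1{\sqrt3}\Big(1-2+\frac95\Big)^{1/2}<0.52 .$$

Put $\mathsf a=\|x\|_\infty$, $\mathsf b=\|y\|_\infty$, $\mathsf c=|\ell^\top x|$ and $\mathsf d=|\ell^\top y|$, so that $\mathsf d\le0.52\,\mathsf b$. Lemma 4.2 gives

$$\|\Phi v\|_\infty\le0.634\,|\ell^\top v|+0.134\,\|v\|_\infty .$$

Hence (4.2)–(4.5) yield

$$\begin{aligned}
\mathsf a^+&\le0.134\,\mathsf a+(1+\mathsf a)(0.634\,\mathsf c+0.134\,\mathsf a)+\mathsf b\,(0.634\,\mathsf d+0.134\,\mathsf b),\\
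\mathsf b^+&\le0.634\,(2\mathsf a+\mathsf a^2+\mathsf b^2),\\
\mathsf c^+&\le\tfrac12(\mathsf c^2+\mathsf d^2).
\end{aligned} \tag{4.9}$$

At $k=0$ we have $\mathsf a\le0.134$, $\mathsf b\le0.634$, $\mathsf c=0$ and $\mathsf d=|\eta\mu-1|/2\le0.067$. Substitution in (4.9) gives $(\mathsf a,\mathsf b,\mathsf c)\le(0.120,\,0.437,\,0.003)$ at $k=1$.

Now let $v_*=(0.2,\,0.44,\,0.03)$, and suppose that $(\mathsf a,\mathsf b,\mathsf c)\le tv_*$ for some $t\in[0,1]$. Then $\mathsf d\le0.2288\,t$. The right sides of (4.9) are polynomials with nonnegative coefficients and no constant term, so

$$(\mathsf a^+,\mathsf b^+,\mathsf c^+)\le t\,(0.172,\,0.402,\,0.027)\le0.92\,t\,v_* .$$

Thus $(\mathsf a,\mathsf b,\mathsf c)\le0.92^{k-1}v_*$ at every step $k\ge1$, and $Z_k\to X$ by (4.3). The asymptotic bound follows from Theorem 3.4 and Ostrowski's theorem. ∎

## 5. Numerical Comparisons

We evaluate the preceding formulas for the example in [6] with $n=32$. There $\omega_1\approx0.99132$, $\mu=1/2$ and $\sigma=1/\sqrt3$. The entries below come from Theorems 3.3 and 3.4, and no new experiments are reported.

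| $(\eta,\zeta)$ | Description | Convergence factor |
|---|---|---|
| $(d_1/2,\,0)$ | single shift tested in [6] | between $0.815$ and $0.855$ |
| $(d_1/2,\,d_1/2)$ | double shift tested in [6] | $0.7088$ |
| $(d_1,\,0)$ | best in the closure of $\Omega$ | between $0.631$ and $0.709$ |
| $(d_1,\,d_1)$ | corner of the square | $0.4176$ |
| $(\sqrt3,\,\sqrt3)$ | $\eta=1/\sigma$ | at most $0.134$ |
| $(2\sqrt3,\,2\sqrt3)$ | limit of stability | $1$ |

In [6], the single shift took 164 steps. The double shift took 40 steps and reached a residual of $2.9\cdot10^{-13}$. Our results suggest two reasons for this difference. First, the double shift was given twice the total shift $\eta+\zeta$. Second, its dominant eigenvector $E=(\omega\circ h)(\omega\circ h)^\top$ satisfies

$$\Delta E+E\Delta-Eqh^\top-hq^\top E=0 .$$

So the residual of (1.1) does not detect the slowest error component to first order.

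The actual error in that run can be bounded from below. Let $\rho=1-\eta\sigma$, let $\varepsilon_k$ be the largest entry of $R$ at step $k$, and let $\gamma_k=\ell^\top x^{(k)}$. Since $\eta<d_1$, both $\Phi$ and $\ell$ are nonnegative. Proposition 4.1 and (4.2) give $0\le\gamma_k\le\varepsilon_k\gamma_0\le\gamma_0=\rho^2/2$.

By (4.5), $\gamma_{k+1}\ge\rho\gamma_k-\gamma_k^2/2$, and the right side is increasing on $[0,\rho]$. So $\gamma_k$ dominates the solution of the corresponding equality recursion, whose $j$th term is at most $\gamma_0\rho^j$. Therefore

$$\varepsilon_k\ge\rho^k\prod_{j<k}\Big(1-\frac{\gamma_0\rho^j}{2\rho}\Big)\ge\Big(1-\frac{\rho}{4(1-\rho)}\Big)\rho^k .$$

In exact arithmetic, the largest relative error after 40 steps thus exceeds $4\cdot10^{-7}$. By comparison, (4.6) shows that 23 steps of the product-shifted SI with $\eta=\sqrt3$ give a relative error below $10^{-13}$ in every entry. This guarantee holds for every $n$ and every quadrature exact for quadratics.

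## 6. Conclusion

In the critical case, the M-matrix triangle is only a small part of the stability region of the shifted SI, and the convergence factor on it always exceeds $1/2$. The balanced shift $\eta=1/\sigma$ is computed from a single moment. It gives a factor of at most $1-\mu/\sigma$, and the product-shifted iteration converges monotonically with it.

Our description of linear stability covers all nonnegative shift sizes. Convergence from zero has been proved only for the shifts in Proposition 4.1 and Theorems 4.3 and 4.4. Whether it holds throughout the stability region remains open, as does the extension to $(\alpha,c)\ne(0,1)$.
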